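\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cN}{\mathcal N}

\title{Typical gradients in quantum tensor network optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In randomly initialized circuits based on matrix product states (qMPS), tree tensor networks (qTTN) and the multiscale entanglement renormalization ansatz (qMERA), the gradient variance of a local observable is known to decay exponentially with its distance $L$ from the canonical centre.
We go from the variance to the distribution.
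For all three networks and every bond dimension $\chi$ we prove that the gradient is exponentially smaller than its own standard deviation, except with exponentially small probability.
For one-site observables it is asymptotically log-normal in qMPS, in qTTN and at almost all sites of a Haar-random qMERA.
For Haar-random qMPS and qTTN the variance gives the right order of magnitude if and only if $L=O(\chi^2)$, and we find the limiting law below, at and above this threshold.
For the qubit qMPS of Cervero Mart\'in, Plekhanov and Lubasch the squared gradient shrinks by the factor $e^{8G/\pi}/64\approx0.161$ per site, where $G$ is Catalan's constant, whereas the variance shrinks by $3/8$.
\end{abstract}

\section{Introduction}

Present-day quantum processors are small and noisy, and variational algorithms are among the most studied ways to use them~\cite{Peruzzo,Cerezo}.
Such an algorithm tunes a parameterized circuit with the help of gradients estimated from measurements.
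Small gradients need many measurements, and on a barren plateau~\cite{McClean} this number is exponential in the qubit count.

Circuits with the geometry of a tensor network are a natural place to look for large gradients.
Building on~\cite{ZhaoGao}, Cervero Mart\'in, Plekhanov and Lubasch~\cite{CPL} studied qMPS, qTTN and qMERA circuits made of rotations and CNOT gates.
Their main result is that the gradient variance decays exponentially with the distance $L$ between the observable and the first gate, called the canonical centre.
Barthel and Miao~\cite{BM} obtained the decay factors for Haar-random gates of any bond dimension $\chi$ and treated extensive Hamiltonians.
Further variance bounds are given in~\cite{Liu,ZLZ,Letcher}.

An experiment, however, draws one set of parameters and has to resolve the gradient found there.
In this article we determine the size of that gradient.
It also decays exponentially with $L$, but always at a strictly larger rate than its standard deviation.
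The variances of~\cite{CPL}, and their single-term counterparts in~\cite{BM}, are thus produced by an exponentially small fraction of the initializations.
Our main results are Theorem~\ref{th:chi}, which is uniform in the bond dimension, and Theorem~\ref{th:all}, which covers all three networks.
Table~\ref{tab} gives an overview.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Circuit & Variance & Typical squared gradient\\
\hline
qMPS, qTTN of~\cite{CPL}, observable $X_N$ & $3/8$ & $e^{8G/\pi}/64\approx0.161$\\
Haar qMPS, qTTN on qubits & $2/5$ & $e^{-7/6}\approx0.311$\\
Haar qMPS, qTTN, any $\chi$ & $\eta$ & $\eta\exp[-(1-d^{-2})\chi^{-2}+O(\chi^{-5/2})]$\\
qMERA, either type of gate & see~\cite{CPL,BM} & strictly smaller\\
\hline
\end{tabular}
\caption{\label{tab}Decay factors per layer. The middle column is known, with $\eta$ as in Eq.~\eqref{eq:eta} and $d$ the dimension of a site. The right column is proved here.}
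\end{table}

The closest earlier statement about typical values that we know is due to Haag, Baccari and Styliaris~\cite{Haag}.
They show that correlations in a random MPS are unlikely to decay more slowly than their average, which leaves open whether they decay faster.
Gaussian behaviour and its failure in tensor network learning models are the subject of~\cite{Wang}.
Our threshold $L\sim\chi^2$ is modelled on the depth-to-width threshold of Hanin and Nica for neural networks~\cite{HN}, whose matrices have independent entries.
Our transfer matrices do not, and we have to follow the spectrum of the propagated observable.
They can also be singular and vary in law from layer to layer, so the central limit theorem for linear groups~\cite{BQ} does not cover them.
We use instead an almost-additivity argument in the spirit of Mathieu and Sisto~\cite{MS}.

Section~\ref{sec:back} fixes the setting, Sec.~\ref{sec:res} states the results and Sec.~\ref{sec:disc} discusses them.
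The proofs are in the appendices.

\section{Background}\label{sec:back}

We define the circuits in Sec.~\ref{sec:circ}, recall their gradient variances in Sec.~\ref{sec:bp} and write the gradient as a matrix product in Sec.~\ref{sec:tm}.

\subsection{Quantum tensor networks}\label{sec:circ}

A \emph{splitting gate} acts on an incoming wire and a fresh ancilla $\ket0$ and has two outgoing wires.
The qMPS is a chain of $N-1$ splitting gates, each of which emits one site and passes its other output on.
The qTTN is a binary tree of splitting gates with $n$ layers and $N=2^n$ sites.
The qMERA~\cite{Vidal} adds, in every layer except that of the centre, two-wire \emph{disentanglers} with periodic boundary conditions.
We label each of its layers so that splitting gate $j$ has input $j$ and outputs $2j,2j+1$, and disentangler $j$ acts on the outputs $2j-1,2j$.

We consider two ensembles.
\begin{itemize}
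\item \emph{Rotation ensemble}~\cite{CPL}. Wires are qubits and all gates are CNOTs. Every wire segment, including the initial and final ones, carries $R_X$ followed by $R_Z$, with independent uniform angles. In qMPS and qTTN the ancilla is the target, and the qMPS passes the target on. In the qMERA each CNOT may have either orientation.
\item \emph{Haar ensemble}~\cite{BM}. Gates are independent Haar unitaries. Wires have dimension $\chi\ge2$, except that the ancillas and emitted sites of the qMPS have dimension $d\ge2$. For qTTN and qMERA we put $d=\chi$. Observables act on sites of dimension $d$.
\end{itemize}
In both cases the incoming wire of the centre starts in $\cos(\theta/2)\ket0-i\sin(\theta/2)\ket1$ with $\theta$ uniform.
In the rotation ensemble this is the first $R_X$ gate, labelled $(1,1)$ in~\cite{CPL}.
For an observable $H$ we study
\begin{equation}
g=\partial_\theta\langle H\rangle .
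\end{equation}

\subsection{Barren plateaus}\label{sec:bp}

Periodicity in $\theta$ gives $\E g=0$, and one speaks of a barren plateau if $\Var g$ is exponentially small in $N$.
For the qMPS let $L$ be the number of gates up to and including the first one that emits a site in the support of $H$.
For qTTN and qMERA let $L=n$.
For the rotation qMPS and qTTN with $H=X_N$ one has $\Var g=\frac14(\frac38)^L$~\cite{CPL}.
For the Haar qMPS and qTTN with a one-site observable, $\Var g$ is proportional to $\eta^L$~\cite{BM}, where
\begin{equation}\label{eq:eta}
\eta=\frac{d(\chi^2-1)}{d^2\chi^2-1}.
\end{equation}
By Chebyshev's inequality, $|g|$ is rarely much larger than $\sqrt{\Var g}$.
The variance does not tell us whether it is much smaller.

\subsection{Transfer matrices}\label{sec:tm}

Let $H$ act on $k$ consecutive sites, and number the layers $1,\dots,L$ from the observable to the centre.
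A layer of the qMPS is one gate, except that layer $1$ contains all gates that emit the support of $H$.
Rotations on fresh inputs are assigned to the gate they enter, and all other rotations to the gate they follow.

The causal cone of $H$ contains a bounded number of wires in each layer.
In the Heisenberg picture, layer $t$ maps Hermitian operators on these wires to Hermitian operators on the next set of wires.
Multiples of the identity stay such and do not contribute to $g$, so we discard them and write $A^\circ$ for the traceless part of $A$.
Then
\begin{equation}\label{eq:prod}
g=\Phi_L\Phi_{L-1}\cdots\Phi_1
\end{equation}
with independent real matrices $\Phi_t$, where the column $\Phi_1$ contains $H$ and the row $\Phi_L$ contains $\partial_\theta$.

Throughout, $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_p$ is the $L^p$ norm of a random variable and $\Rightarrow$ is convergence in distribution.
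$\cN$ and $\cN'$ are independent standard Gaussians.
Positive constants $c,C$ may change from line to line.

\section{Results}\label{sec:res}

We treat qMPS in Sec.~\ref{sec:mps}, qTTN in Sec.~\ref{sec:ttn} and qMERA in Sec.~\ref{sec:mera}, and turn to computational costs in Sec.~\ref{sec:cost}.

\subsection{Quantum matrix product states}\label{sec:mps}

For qubits the law of the gradient can be written down at every distance.

\begin{theorem}\label{th:exact}
Consider the qMPS. In each product below all factors are independent.
\begin{enumerate}
\item In the rotation ensemble with $H=X_N$, $|g|$ has the law of $|\sin\varphi\sin\varphi'|\prod_{t=1}^L|\xi_t|$. Here each $\xi_t$ has the law of $\cos\varphi_1\,(1-\sin^2\varphi_2\sin^2\varphi_3)^{1/2}$ and all angles are independent and uniform. As $L\to\infty$, $(g^2)^{1/L}\to e^{8G/\pi}/64$ in probability, where $G\approx0.916$ is Catalan's constant.
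\item In the Haar ensemble with $\chi=d=2$ and a one-site Pauli observable, $g$ has the law of $u\prod_{t=1}^Ls_t$, with $u$ uniform on $[-1,1]$ and $s_t\sim\mathrm{Beta}(3,2)$. As $L\to\infty$, $(g^2)^{1/L}\to e^{-7/6}$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}See App.~\ref{app:mps}.\end{proof}

Since $\E\xi_t^2=3/8$ and $\E s_t^2=2/5$, taking second moments returns the known variances.
For larger $\chi$ the factors are no longer independent, but the distribution is governed by the single parameter
\begin{equation}
\tau=(1-d^{-2})\,L/\chi^2 .
\end{equation}

\begin{theorem}\label{th:chi}
Consider the Haar qMPS and a one-site observable that is not a multiple of the identity.
The following hold with absolute constants, for all $\chi,d\ge2$ and $L\ge1$.
\begin{enumerate}
\item $c\,e^{-C\tau}\le\Pr[g^2\ge\frac12\Var g]\le Ce^{-c\tau}$, and $\E|g|\le Ce^{-c\tau}\sqrt{\Var g}$.
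\item $\E\log(g^2/\Var g)=-\tau+O(1+\tau\chi^{-1/2})$.
\item Let $\chi\to\infty$, with $d$, $L$ and the observable varying arbitrarily. Then
\begin{align}
\frac{g}{\sqrt{\Var g}}&\Rightarrow\cN\exp\Big(\sqrt{\tau_0/2}\;\cN'-\tau_0/2\Big)&&\text{if }\tau\to\tau_0\in[0,\infty),\label{eq:crit}\\
\frac{\log|g|-\E\log|g|}{\sqrt{\tau/2}}&\Rightarrow\cN&&\text{if }\tau\to\infty.\label{eq:super}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}See App.~\ref{app:mps}.\end{proof}

For $L\ll\chi^2$ the gradient is Gaussian and its variance describes it completely.
At $L\sim\chi^2$ it acquires a log-normal factor, and for $L\gg\chi^2$ the ratio $g/\sqrt{\Var g}$ tends to zero in probability.
Equation~\eqref{eq:super} needs no upper bound on $L$ in terms of $\chi$.
The limit $L\to\infty$ at fixed $\chi$ and $d$ is part of Theorem~\ref{th:all}.

\subsection{Quantum tree tensor networks}\label{sec:ttn}

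In a tree a single term behaves as in a chain, while the sum of all one-site terms behaves differently.

\begin{theorem}\label{th:ttn}
Consider the qTTN, so that $L=\log_2N$ and $d=\chi$.
\begin{enumerate}
\item Theorems~\ref{th:exact} and~\ref{th:chi} hold as stated.
\item In the Haar ensemble let $H=\sum_ih_i$, with the same non-scalar operator $h$ on every site. Then $\E g^4\le C(\Var g)^2$ and $\Pr[g^2\ge\frac12\Var g]\ge c$, with absolute constants.
\end{enumerate}
\end{theorem}
\begin{proof}See App.~\ref{app:ttn}.\end{proof}

For the qTTN of~\cite{CPL} and $H=X_N$, the typical value of $g^2$ therefore scales as $N^{-2.634\ldots}$, whereas the variance scales as $N^{-1.415\ldots}$.
Part 2 shows that a restriction on the support of $H$ is necessary for such a gap.

\subsection{Quantum multiscale entanglement renormalization ansatz}\label{sec:mera}

The causal cone of a qMERA is not a path, and we use a different method.
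It applies to the other two networks as well.
For a site on disentangler $j$ of layer $1$, call the longest string of equal digits among the $n-1$ binary digits of $j$ its \emph{run}.
All but a fraction $O(1/n)$ of the sites have a run of length at most $2\log_2n$.

\begin{theorem}\label{th:all}
Consider the qMERA, qTTN or qMPS in either ensemble.
Let $H$ act on $k$ consecutive sites and suppose that $\Var g>0$.
There are constants, depending only on $\chi$, $d$ and $k$, such that for $L\ge C$:
\begin{enumerate}
\item $\E|g|\le e^{-cL}\sqrt{\Var g}$.
\item $-CL\le\E\log(g^2/\Var g)\le-cL$ and $cL\le\Var\log|g|\le CL$.
\item For $k=1$, fixed $\chi,d$ and $L\to\infty$,
\begin{equation}
\frac{\log|g|-\E\log|g|}{\sqrt{\Var\log|g|}}\Rightarrow\cN .
\end{equation}
This holds for any sequence of sites of the qMPS or qTTN in either ensemble, and for any sequence of sites of the Haar qMERA with runs of length $o(n)$.
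\end{enumerate}
\end{theorem}
\begin{proof}See App.~\ref{app:mera}.\end{proof}

By Markov's inequality, $|g|\le e^{-cL/2}\sqrt{\Var g}$ with probability at least $1-e^{-cL/2}$.
For qTTN and qMERA the standard deviation thus overestimates the gradient by a power of $N$.

\subsection{Quantum and classical cost of a typical gradient}\label{sec:cost}

In the sampling model used in~\cite{CPL}, resolving a gradient $g$ takes of the order of $g^{-2}$ measurements.
For the rotation qMPS and $H=X_N$ the variance suggests a number that grows as $(2.66\ldots)^N$.
By Theorem~\ref{th:exact} it is $(6.21\ldots)^{N+o(N)}$ with probability tending to one.
A classical contraction is hardly affected, since by Theorem~\ref{th:all} it typically needs only $O(L)$ more digits than the variance suggests.

\section{Discussion}\label{sec:disc}

Individual gradients decay exponentially with the distance from the canonical centre, but the variance does not give their rate.
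For Haar-random chains and trees the two rates differ by an amount of order $\chi^{-2}$.
The difference is thus most pronounced at the small bond dimensions available on hardware.

Two questions about the qMERA remain open.
We have not proved the log-normal limit for the rotation qMERA, or for sites with very long runs, where only parts 1 and 2 of Theorem~\ref{th:all} are established.
We have also not determined how its constants depend on $\chi$.

\appendix

\section{One Haar-random gate}\label{app:gate}

All constants in Apps.~\ref{app:gate}--\ref{app:ttn} are absolute.
Let $m=\chi d$ and let $V:\mathbb C^\chi\to\mathbb C^m$ consist of $\chi$ columns of a Haar unitary $U$.
For non-zero traceless Hermitian matrices $A$ on $\mathbb C^m$ and $\Delta$ on $\mathbb C^\chi$ define
\begin{equation}\label{eq:TR}
B=(V^\dagger AV)^\circ,\qquad T=\sqrt{m^2-1}\,\frac{\Tr(\Delta B)}{|\Delta|\,|A|},\qquad R=\frac{m^2-1}{\chi^2-1}\,\frac{|B|^2}{|A|^2}.
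\end{equation}
Schur orthogonality gives $\E T=0$ and $\E T^2=1$.
Since $R$ is the average of $T^2$ over an orthonormal basis of matrices $\Delta$, also $\E R=1$.
For a traceless Hermitian $\nu\times\nu$ matrix put
\[
q(A)=\nu\Tr A^4/(\Tr A^2)^2\in[1,\nu],
\]
and note that $q(A\otimes I)=q(A)$.

The first lemma collects known facts in the form we need, cf.~\cite{EKLM} for part 1 and~\cite{MM} for part 3.

\begin{lemma}\label{l:tails}
\begin{enumerate}
\item If $f$ is a polynomial of degree at most $4$ in the entries of $U^\dagger AU$, then $\|f\|_8\le C\|f\|_1$.
\item $\|\log|T|\|_4\le C$ and $\|\log R\|_4\le C$.
\item $T\Rightarrow\cN$ along any sequence with $q(A)/m\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We may take $U\in SU(m)$, which has Ricci curvature $m/2$ in the Hilbert--Schmidt metric.
By the Bakry--\'Emery and Gross theorems~\cite{BGL}, the heat semigroup satisfies $\|P_tf\|_8\le\|f\|_2$ for $e^{mt}=7$.
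The Casimir operator equals $2m$ in the adjoint representation, and by Cauchy--Schwarz it is at most $2j^2m$ in its $j$-th tensor power.
So $f$ involves only Laplace eigenvalues up to $32m$, and $\|f\|_8\le\|P_t^{-1}f\|_2\le7^{32}\|f\|_2$.
Now use $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$.

2. We may take $\Delta$ diagonal.
Then $T$ is linear in the diagonal of $U^\dagger AU$, and hence in the eigenvalues of its leading principal submatrices.
For $A$ with simple spectrum these eigenvalues are uniformly distributed on the convex Gelfand--Tsetlin polytope~\cite{Bar}.
Thus $T$ has a log-concave density of unit variance, and such a density is at most $1$~\cite{LV}.
The bound $\Pr[|T|<x]\le2x$ extends to all $A$ by continuity.
It gives $\E|T|^{-1/2}\le C$, and by convexity $\E R^{-1/4}\le C$.
The upper tails are controlled by $\E T^2=\E R=1$.

3. Normalize $|A|=|\Delta|=1$, and note that $m\to\infty$.
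For $\pi\in S_j$ let $\Tr_\pi A$ be the product of $\Tr A^l$ over the cycle lengths $l$ of $\pi$.
The Weingarten formula~\cite{CS} gives
\[
\E T^j=\sum_{\pi,\pi'\in S_j}\big(\delta_{\pi\pi'}+O_j(1/m)\big)\Tr_\pi A\,\Tr_{\pi'}\Delta .
\]
All traces have modulus at most $1$.
Moreover $\Tr A=0$, and $|\Tr A^l|\le(q(A)/m)^{1/4}$ for $l\ge3$.
So $\E T^j$ tends to the number of pairings of $j$ points.
\end{proof}

Next we compute the fourth moments exactly. Define
\[
\mu_\nu=\frac{2\nu^2-3}{\nu(\nu^2+1)}=\frac{5\nu}{\nu^2+1}-\frac3\nu,\qquad
\gamma_\nu=\frac{(\nu^2-4)(\nu^2-9)}{\nu^4-1}.
\]
On integers $\nu\ge2$, $\mu_\nu$ is non-increasing, and $\gamma_\nu$ is non-negative and non-decreasing.

\begin{lemma}\label{l:four}
Let $\kappa=q(A)-m\mu_m$ and $\sigma^2=\Var R$. Then
\begin{equation}\label{eq:exact}
\sigma^2=v_0+v_1\kappa,\qquad \E[R^2q(B)]=\chi\mu_\chi\E R^2+\frac{\gamma_\chi}{\gamma_m}\frac\kappa d,
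\end{equation}
where
\begin{equation}\label{eq:v}
v_0=\frac{2(m^2-\chi^2)}{(\chi^2-1)(m^2+1)},\qquad
0\le v_1=\frac{2(\chi^2+1)(\mu_\chi-\mu_m)}{(\chi^2-1)m\gamma_m}\le\frac{4(m-\chi)}{d(\chi^2-1)m\gamma_m}.
\end{equation}
Moreover $\sigma^2\ge1/(9\chi^2)$.
\end{lemma}
\begin{proof}
The conjugation-invariant quartic forms on traceless Hermitian $\nu\times\nu$ matrices are spanned by $|A|^4$ and $p_\nu(A)=\Tr A^4-\mu_\nu|A|^4$.
For a standard Gaussian element of this space, Wick's rule gives $\E|A|^4=\nu^4-1$ and $\E\Tr A^4=(\nu^2-1)(2\nu^2-3)/\nu$, so that $\E p_\nu=0$.
If $A$ is standard Gaussian then so is $B$.
Hence, for fixed $A$,
\[
\E p_\chi(B)=a\,p_m(A),\qquad\E|B|^4=\frac{\chi^4-1}{m^4-1}|A|^4+b\,p_m(A)
\]
with numbers $a,b$ independent of $A$.

To find them, let $Q_\nu$ be the traceless part of a rank-one projector and take $A=Q_m$.
Then $B$ is conjugate to $sQ_\chi$ with $s\sim\mathrm{Beta}(\chi,m-\chi)$.
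We have $\E s^4=(\chi)_4/(m)_4$, where $(\nu)_4=\nu(\nu+1)(\nu+2)(\nu+3)$.
Direct calculation gives
\[
(\nu)_4\,p_\nu(Q_\nu)=(\nu^2-1)^2\gamma_\nu,\qquad(\nu)_4\,|Q_\nu|^4=(\nu^4-1)(1+2\mu_\nu).
\]
Therefore
\[
a=\frac{(\chi^2-1)^2\gamma_\chi}{(m^2-1)^2\gamma_m},\qquad b=\frac{2(\chi^4-1)(\mu_\chi-\mu_m)}{(m^2-1)^2\gamma_m}.
\]
Since $p_m(A)=\kappa|A|^4/m$, this is Eq.~\eqref{eq:exact}.
The upper bound on $v_1$ follows from
\[
(\chi^2+1)(\mu_\chi-\mu_m)=(m-\chi)\Big[\frac{5(\chi m-1)}{m^2+1}-\frac{3(\chi^2+1)}{\chi m}\Big]\le\frac{2(m-\chi)}d .
\]

Finally, $q\ge1$ gives $-\kappa\le(m^2-4)/(m^2+1)$.
For $m\ge6$, Eq.~\eqref{eq:v} then yields
\[
-\frac{v_1\kappa}{v_0}\le\frac{2m^2}{(d+1)(m^2-9)}\le\frac89 .
\]
For $m=4$ the bound $8/9$ follows from $v_0=8/17$ and $v_1=125/672$.
So $\sigma^2\ge v_0/9\ge1/(9\chi^2)$.
\end{proof}

Put $y=(q(A)-2)/d$ and $\omega=1+q(A)/d\le2+y$.
As $\nu\mu_\nu=2+O(\nu^{-2})$ and $\gamma_\nu=1+O(\nu^{-2})$, the lemma gives
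\begin{align}
\chi^2\sigma^2&=2(1-d^{-2})+4(1-d^{-1})\,y+O(\omega\chi^{-2}),\label{eq:sig}\\
\E[R^2q(B)]&=2+y+O(\omega\chi^{-2}).
\end{align}
If $\omega\le1+\chi$, then $\sigma^2\le C\omega/\chi^2\le C/\chi$, and we can remove the weight $R^2$:
\begin{equation}\label{eq:drift}
\E q(B)=2+y+O(\omega\chi^{-1/2}).
\end{equation}
Indeed, $W=R^2q(B)$ is a multiple of $\Tr B^4$, so $\|W\|_2\le C\omega$ by Lemma~\ref{l:tails}.
Considering $R\ge\frac12$ and $R<\frac12$ separately gives $|q(B)-W|\le6W|R-1|+4\chi(R-1)^2$.
The right-hand side has mean at most $C\omega\sigma+4\chi\sigma^2\le C\omega\chi^{-1/2}$.

\section{Quantum matrix product states}\label{app:mps}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
1. An ancilla reaches its CNOT with Bloch vector
\[
(b_x,b_y,b_z)=(\sin\varphi_2\sin\varphi_3,\,-\sin\varphi_2\cos\varphi_3,\,\cos\varphi_2).
\]
If the control has $\langle Z\rangle=z$, the target leaves with Bloch vector $(b_x,zb_y,zb_z)$.
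The next $R_X$ turns $(b_y,b_z)$, which has length $(1-b_x^2)^{1/2}$, by a uniform angle.
Each of the last two components is then $z$ times a variable with the law of $\xi_t$.
The following $R_Z$ preserves $\langle Z\rangle$.
After the last gate it gives $\langle X_N\rangle=b_x\cos\varphi'-z\xi_L\sin\varphi'$.
The chain starts from $z=\cos\theta$, and differentiating gives the product.

The average of $\frac12\log(1-\sin^2\varphi_2\sin^2\varphi_3)$ over $\varphi_3$ is $\log\frac{1+|\cos\varphi_2|}2$.
Therefore
\[
\E\log|\xi_t|=-\log2+\frac8\pi\int_0^{\pi/4}\log\cos x\,dx=\frac{4G}\pi-3\log2,
\]
and the law of large numbers applies.

2. For $A=Z\otimes I$ we have $V^\dagger AV=2J^\dagger J-I$, where $J$ is a $2\times2$ corner of a Haar unitary in $U(4)$.
The eigenvalues $x,x'$ of $J^\dagger J$ have density $6(x-x')^2$ on $[0,1]^2$~\cite{Col}.
So $B$ is conjugate to $sZ$, where $s=|x-x'|$ has density $12s^2(1-s)$, and its axis is uniform and independent of $s$.
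By Haar invariance this step repeats independently at every gate.
At the centre we take one component of the axis, which is uniform on $[-1,1]$.
Finally $\E\log s=-\frac13-\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:chi}]
By Haar invariance we may fix $\theta=0$.
Let $\Delta$ be the derivative of the input density matrix and $h$ the one-site observable.
Set $A_0=h^\circ\otimes I_\chi$, $B_t=(V_t^\dagger A_{t-1}V_t)^\circ$ and $A_t=B_t\otimes I_d$.
The order of the tensor factors can be absorbed into the Haar isometries $V_t$.
Then $g=\Tr(\Delta B_L)$, and Eq.~\eqref{eq:TR} gives
\begin{equation}\label{eq:fact}
g/\sqrt{\Var g}=T\sqrt{M_{L-1}},\qquad M_t=R_1\cdots R_t,
\end{equation}
where $R_t$ belongs to gate $t$ and $T$ to gate $L$.
Write $q_t,y_t,\omega_t$ for the values at $A_t$, and $\sigma_t^2$ for the variance of $R_t$ given the earlier gates.
We have $q_0\le d$ and $q_t\le\chi$ for $t\ge1$, so always $\omega_t\le1+\chi$.

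\emph{Step 1: proof of part 1.}
As in Kakutani's theorem on product martingales~\cite{Kak}, we take square roots.
By Cauchy--Schwarz and Lemmas~\ref{l:tails} and~\ref{l:four},
\[
1-\E\sqrt R=\tfrac12\E(\sqrt R-1)^2\ge\tfrac18(\E|R-1|)^2\ge c\sigma^2\ge c\chi^{-2}.
\]
Hence $\E|g|\le(1-c\chi^{-2})^{L-1}\sqrt{\Var g}$, which gives both upper bounds.

For the lower bound let $\alpha_t=\E M_t^2$ and $\beta_t=\E[M_t^2q_t]/d$.
Equations~\eqref{eq:exact} and~\eqref{eq:sig} give
\[
\alpha_{t-1}\le\alpha_t\le\alpha_{t-1}+C\chi^{-2}(\alpha_{t-1}+\beta_{t-1}),\qquad d\beta_t\le2\alpha_t+\beta_{t-1}.
\]
Since $\beta_0\le1=\alpha_0$, induction yields $\beta_t\le2\alpha_t$, and then $\alpha_t\le(1+C\chi^{-2})^t$.
With Lemma~\ref{l:tails} we get $\E g^4\le Ce^{C\tau}(\Var g)^2$, and the Paley--Zygmund inequality applies.

\emph{Step 2: the accumulated variance.}
In Steps 2 and 3 let $\chi$ exceed a large absolute constant.
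Put $\varepsilon=(1+\tau)\chi^{-1/2}$, and write $O_2(x)$ for a random variable of $L^2$ norm at most $Cx$.

Equation~\eqref{eq:drift} gives $\E q_t\le3+\frac3{2d}\E q_{t-1}$.
So $\E q_t\le12$ and $\E q_t^2\le12\chi$ for $t\ge1$.
The same equation says that
\[
d\,y_t=y_{t-1}+\zeta_t+O(\omega_{t-1}\chi^{-1/2}),
\]
with martingale differences $\zeta_t$ satisfying $\E\zeta_t^2\le12\chi$.
Sum over $1\le t\le L-1$ and divide by $d-1$.
For $\Sigma=y_0+\dots+y_{L-2}$ this gives
\[
|\Sigma|\le2|y_0-y_{L-1}|+\Big|\sum_t\zeta_t\Big|+C\chi^{-1/2}(2L+|\Sigma|).
\]
The last $|\Sigma|$ can be absorbed on the left, so $\|\Sigma\|_2\le C(\sqrt{L\chi}+L\chi^{-1/2})\le C\chi^2\varepsilon$.
Now Eq.~\eqref{eq:sig} yields
\begin{equation}\label{eq:qv}
\sum_{t<L}\sigma_t^2=2\tau+O_2(\varepsilon),\qquad\sum_{t<L}\E(R_t-1)^4\le C\,\frac{1+\tau}\chi .
\end{equation}
The second bound uses Lemma~\ref{l:tails} and $\sigma_t^4\le C\sigma_t^2/\chi$.

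\emph{Step 3: proof of part 2 and Eq.~\eqref{eq:crit}.}
For $j=1,2$ and all $x>0$, the remainder of the order-$j$ Taylor expansion of $\log x$ at $1$ is at most $C|x-1|^{j+1}(1+|\log x|)$.
Write $\log R_t=(R_t-1)-\sigma_t^2/2+\rho_t$.
By Lemma~\ref{l:tails} and H\"older's inequality, $\rho_t$ has conditional mean $O(\sigma_t^3)$ and conditional second moment $O(\sigma_t^4)$.
Split $\sum\rho_t$ into its predictable and martingale parts.
Using $\sigma_t\le C\chi^{-1/2}$ and Eq.~\eqref{eq:qv}, both are $O_2(\varepsilon)$.
Thus
\begin{equation}\label{eq:logM}
\log M_{L-1}=S-\tau+O_2(\varepsilon),\qquad S=\sum_{t<L}(R_t-1).
\end{equation}
Part 2 follows by taking means, since $|\E\log T^2|\le C$.
For bounded $\chi$ it follows directly from $|\E\log R_t|\le C$.

The martingale central limit theorem~\cite[Ch.~3]{HH} states that a martingale array has a Gaussian limit if its summed conditional variances converge in probability to a constant and its summed fourth moments tend to zero.
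If $\tau\to\tau_0$, Eq.~\eqref{eq:qv} therefore gives $S\Rightarrow\sqrt{2\tau_0}\,\cN'$.
Also $\E q_{L-1}/m\to0$.
By Lemma~\ref{l:tails}, the law of $T$ given the earlier gates converges in probability to that of $\cN$.
So $T$ and $S$ are asymptotically independent, and Eq.~\eqref{eq:crit} follows from Eqs.~\eqref{eq:fact} and~\eqref{eq:logM}.

\emph{Step 4: proof of Eq.~\eqref{eq:super}.}
For very large $L$ the error in Eq.~\eqref{eq:logM} exceeds $\sqrt\tau$, so we cut the chain.
For an interval $I$ of gates let $g_I$ be the gradient formed from $A_0$, $\Delta$ and the gates of $I$ alone.
We claim that, if $J$ directly follows $I$, the defect
\[
\log|g_{I\cup J}|-\log|g_I|-\log|g_J|
\]
has standard deviation at most $C$.

Let $A'$ be the operator that leaves $I$.
The gates of $J$ after the first define a linear functional $B\mapsto\Tr(\Delta'B)$ with $\Delta'$ traceless.
Applying Eq.~\eqref{eq:TR} to the first gate of $J$ with the pairs $(A',\Delta')$ and $(A_0,\Delta')$ gives $g_{I\cup J}/g_J=(|A'|/|A_0|)\,T/T'$.
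Applying it to the last gate of $I$ gives $|A'|/|g_I|=\mathrm{const}\cdot\sqrt R/|T''|$.
So the defect is a constant plus $\log|T|-\log|T'|-\log|T''|+\frac12\log R$, and Lemma~\ref{l:tails} proves the claim.

Let $K=\min(\tau,\sqrt\chi)\to\infty$, and cut the chain into $r=\lfloor\tau/K\rfloor$ intervals $I_j$ of nearly equal length.
Reassemble it in rounds, merging neighbours in pairs.
Round $l$ has at most $2^{1-l}r$ defects, and these are independent because they involve disjoint gates.
The sum of all defects therefore has standard deviation at most $C\sum_l(2^{1-l}r)^{1/2}\le C\sqrt r$.

Each interval has $\varepsilon=O(1)$.
So Eq.~\eqref{eq:logM} gives $\log|g_{I_j}|=\mathrm{const}+S_j/2+O_2(1)$, with errors that are independent for different $j$.
Consequently
\[
\log|g|-\E\log|g|=\tfrac12\sum_jS_j+O_2(\sqrt r).
\]
By Eq.~\eqref{eq:qv}, the martingale $\sum_jS_j$ has summed conditional variances $2\tau+O_2(r)$ and summed fourth moments $O(\tau/\chi)$.
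Since $r=o(\tau)$, the martingale central limit theorem for $\sum_jS_j/\sqrt{2\tau}$ completes the proof.
\end{proof}

\section{Quantum tree tensor networks}\label{app:ttn}

\begin{proof}[Proof of Theorem~\ref{th:ttn}]
1. The causal cone of one site is a path of $n$ splitting gates, each with one output traced out.
In the Haar ensemble this is a qMPS with $d=\chi$.
In the rotation ensemble the path to site $N$ leaves every CNOT through its target, as in the qMPS.

2. The operator entering a gate is $A=B'\otimes I+I\otimes B''$, where $B'$ and $B''$ are traceless, independent and identically distributed.
Thus $|A|^2=\chi(|B'|^2+|B''|^2)$, and expanding $\Tr A^4$ gives $q(A)\le\max(\chi,3)$.
For $\chi=2$, Lemma~\ref{l:four} gives $\sigma^2\le\frac8{17}+\frac{125}{672}\cdot\frac{22}{17}<\frac34$.
For $\chi\ge3$ we have $\gamma_m\ge\gamma_9>\frac45$, and it gives $\sigma^2\le\frac2{\chi^2}+\frac5{\chi(\chi+1)}<\frac34$.

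The normalized weight $w_t=|B|^2/\E|B|^2$ in layer $t$ satisfies $w_t=R\,(w_{t-1}'+w_{t-1}'')/2$, as in a multiplicative cascade~\cite{KP}.
Hence $\E w_t^2\le\frac78(\E w_{t-1}^2+1)$, and $w_0=1$ implies $\E w_t^2\le7$ for all $t$.
At the centre $g^2/\Var g=T^2(w_{L-1}'+w_{L-1}'')/2$.
Lemma~\ref{l:tails} now bounds the fourth moment, and the Paley--Zygmund inequality gives the probability bound.
\end{proof}

\section{Quantum multiscale entanglement renormalization ansatz}\label{app:mera}

This appendix treats all three networks, and constants may depend on $\chi$, $d$ and $k$.
The parameters of a bounded number of layers of the causal cone form a Haar-distributed point $x$ of a product $\mathcal G$ of circles and unitary groups.
The entries of the corresponding $\Phi_t$ are polynomials of bounded degree in the entries of $x$ and their conjugates.
Only finitely many groups occur.

\begin{lemma}\label{l:poly}
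Let $f\ne0$ be such a polynomial on $\mathcal G$, with values in a space of bounded dimension.
Then $f$ has Lipschitz constant at most $C\|f\|_1$, and $\big\|\log(|f|/\|f\|_2)\big\|_4\le C$.
\end{lemma}
\begin{proof}
All norms on a finite-dimensional space are equivalent.
This gives the Lipschitz bound and $\|f\|_\infty\le C\|f\|_2$.
For the lower tail we may replace $f$ by its largest component.
In Euler angles~\cite{ZK}, Haar measure has a bounded density on a box and $f$ is a trigonometric polynomial of bounded degree.
Substituting $\tan(\varphi/4)$ for every angle $\varphi\in[-\pi,\pi]$ turns $f$ into an algebraic polynomial divided by a function with values in $[1,C]$.
By the Brudnyi--Ganzburg inequality~\cite{BG}, a polynomial of degree $D$ on a convex body in $\mathbb R^\nu$ is smaller in modulus than $\delta$ times its maximum modulus on at most a fraction $4\nu\delta^{1/D}$ of the body.
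So $\Pr[|f|\le\delta\|f\|_2]\le C\delta^c$.
\end{proof}

We need two properties of the networks. The first is that the signal can be blocked.

\begin{lemma}\label{l:cut}
There is a constant $\ell$ such that any $\ell$ consecutive layers among $2,\dots,L-1$ have a parameter value $x_*$ at which the product of their matrices is zero.
\end{lemma}
\begin{proof}
In the Haar qMPS let every gate send $\ket a$ to $\ket{a\bmod d}$ on the site and $\ket{\lfloor a/d\rfloor}$ on the bond.
After $\lceil\log_d\chi\rceil$ gates the bond is in $\ket0$ whatever the input, so every bond operator is mapped to a scalar.

In the Haar qTTN and qMERA set the disentanglers to the identity.
Let each splitting gate route its input to one output and $\ket0$ to the other.
For operators supported on a set $\mathcal S$ of wires, route $\ket0$ into $\mathcal S$ whenever possible.
Their images are supported on a set of at most $|\mathcal S|/2$ wires, and we iterate.

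In the rotation ensemble use angles in $\frac\pi2\mathbb Z$, so that every Pauli string is mapped to a signed Pauli string or to zero.
There are boundedly many strings, so it suffices to annihilate one prescribed non-identity string per layer.
After the disentanglers, this string is non-trivial on the outputs of some splitting gate.
The rotations on these outputs can turn any non-identity letter into $\pm Y$ or $\pm Z$ at will.
Choose $Y$ on the control and $Z$ on the target.
Up to signs, the CNOT maps $YI,IZ,YZ$ to $YX,ZZ,XY$.
In every case the ancilla carries a non-identity letter, and we prepare it in a stabilizer state in which this letter has mean zero.
\end{proof}

The second property is that the signal can be redirected.
Call a block of consecutive layers with product $\Gamma(x)$ a \emph{connector} if $\operatorname{span}\{\Gamma(x)v:x\in\mathcal G\}$ is the same non-zero subspace for all $v\ne0$.

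\begin{lemma}\label{l:conn}
Under the hypotheses of Theorem~\ref{th:all}(3) there is $\Lambda=o(L)$ such that any $\Lambda$ consecutive layers among $2,\dots,L-1$ contain a connector of at most three layers.
These connectors are of finitely many types.
\end{lemma}
\begin{proof}
In the Haar qMPS and qTTN one layer is a connector, because $\E T^2=1$ for all $A$ and $\Delta$.

In the rotation qMPS and qTTN, the rotations take $v\ne0$ to a set that spans $\operatorname{span}\{Y,Z\}$ if $v\propto Z$, and all three directions otherwise.
With ancilla Bloch vector $b$, the CNOT then maps $(X,Y,Z)$ to $(0,b_yZ,b_zZ)$ if the path uses the target, and to $(b_xX,b_xY,Z)$ if it uses the control.
After two layers the span is therefore $\mathbb RZ$ if the second uses the target.
It is $\operatorname{span}\{Y,Z\}$ if only the first does, and everything if neither does.
So two layers form a connector.

In the Haar qMERA put $j_t=\lfloor j/2^{t-1}\rfloor$.
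In layer $t$ the cone lies within the disentanglers $j_t,j_t+1$ and the splitting gates $j_t-1,j_t,j_t+1$, and we let $\Phi_t$ map onto operators on the three inputs of these gates.
We disregard the last three layers, where the window may wrap around.

For a set $\mathcal S$ of wires, let the sector $\mathcal K_{\mathcal S}$ be spanned by the products that are traceless on each wire of $\mathcal S$ and the identity elsewhere.
The sectors are pairwise inequivalent irreducible representations of the group of one-wire unitaries, and such unitaries can be absorbed into the gates.
We may therefore replace $v$ by a non-empty sum of sectors, and the span after each gate is again a sum of sectors.
A disentangler that meets $\mathcal S$ can replace this part of $\mathcal S$ by any non-empty subset of its two wires.
A splitting gate that meets $\mathcal S$ can replace this part by its input wire or by nothing.

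Suppose that $j_t$ and $j_{t+1}$ have different parities.
Both disentanglers of layer $t$ touch splitting gate $j_t$, so every non-empty $\mathcal S$ leads to $\{j_t\}$.
In layer $t+1$ this leads to $\{j_{t+1}-1,j_{t+1}\}$ if $j_t$ is even, and to $\{j_{t+1},j_{t+1}+1\}$ if $j_t$ is odd.
In both cases the pair has the form $\{2a,2a+1\}$, so it meets both disentanglers of layer $t+2$.
From there all three splitting gates, and hence all seven non-empty sectors, are reached.
Thus layers $t,t+1,t+2$ form a connector.
The parities of the $j_t$ are the binary digits of $j$, so the assumption on runs gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Since $g$ is a non-zero polynomial, $g\ne0$ almost surely.
Choose at least $cL$ disjoint blocks as in Lemma~\ref{l:cut}.

1. Let $M_t$ be the conditional mean of $g^2$ given layers $1,\dots,t$.
Then $M_0=\Var g$, $M_L=g^2$, and $\sqrt{M_t}$ is a supermartingale.
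Fix the layers before a block, and let $R(x)$ be the ratio of the values of $M$ after and before it.
This is a non-negative polynomial of bounded degree with mean $1$, and $R(x_*)=0$.
By Lemma~\ref{l:poly}, $R\le\frac14$ on a ball of fixed radius around $x_*$.
Hence $\E\sqrt R=1-\frac12\E(1-\sqrt R)^2\le1-c$.
Multiplying over the blocks gives $\E|g|\le e^{-cL}\sqrt{\Var g}$.

2. The upper bound on the mean follows from part 1 by Jensen's inequality.
As a function of layer $t$, $M_t$ has $L^2$ norm at least $M_{t-1}$.
Lemma~\ref{l:poly} then gives $\E\log M_t\ge\E\log M_{t-1}-C$, which yields the lower bound.

Let $F=\log|g|$.
With all other parameters fixed, Lemma~\ref{l:poly} shows that $F$ minus its average over one layer has $L^4$ norm at most $C$.
Averaging over the later layers gives the same bound for the differences of the Doob martingale of $F$.
Orthogonality and Burkholder's inequality~\cite{HH} then give
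\begin{equation}\label{eq:burk}
\Var F\le CL,\qquad\E(F-\E F)^4\le CL^2 .
\end{equation}

Now consider a block with parameters $x$.
For almost all values of the other parameters, Lemma~\ref{l:poly} gives $F-\E_xF\le\log\operatorname{dist}(x,x_*)+C$.
So the increment of the Doob martingale across the block is at most $-1$ whenever $x$ lies in a ball of fixed radius around $x_*$.
Every block thus contributes at least $c$ to the variance, and $\Var F\ge cL$.

3. We may assume $\Lambda\ge L^{2/3}$ in Lemma~\ref{l:conn}.
Choose one connector in each of $r=\lfloor(L-2)/\Lambda\rfloor\le L^{1/3}$ consecutive windows of $\Lambda$ layers.
Equation~\eqref{eq:prod} becomes
\[
g=\Psi_r\Gamma_r\Psi_{r-1}\cdots\Gamma_1\Psi_0,
\]
where the factors are independent and $\Psi_i$ consists of $L_i\le3\Lambda$ layers.
Let $\Pi_i$ be the orthogonal projection onto the subspace belonging to $\Gamma_i$.
Replacing $\Psi_i$ by $\Psi_i\Pi_i$ for $i\ge1$ does not change $g$.

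For unit vectors $u=\Pi_iu$ and $v$, the polynomial $u^{\mathsf T}\Gamma_iv$ is non-zero.
By compactness its second moment lies in $[c,C]$.
Let $\Psi=\Psi_{i-1}\Gamma_{i-1}\cdots\Psi_0$.
Summing over the rows of $\Psi_i$ and the columns of $\Psi$ shows that the mean of $|\Psi_i\Gamma_i\Psi|^2$ over $\Gamma_i$ is within constant factors of $|\Psi_i|^2|\Psi|^2$.
Lemma~\ref{l:poly} then gives
\[
\big\|\log|\Psi_i\Gamma_i\Psi|-\log|\Psi_i|-\log|\Psi|\big\|_2\le C .
\]
Adding these estimates yields $\|F-\sum_i\log|\Psi_i|\|_2\le Cr=o(\sqrt L)$.

The variables $\log|\Psi_i|$ are independent, and by part 2 the variance of their sum is $(1+o(1))\Var F\ge cL$.
The proof of Eq.~\eqref{eq:burk} applies to each of them, so their centred fourth moments add up to at most $C\sum_iL_i^2\le C\Lambda L=o(L^2)$.
Lyapunov's central limit theorem completes the proof.
\end{proof}

\end{document}
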